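# A short proof of the conditional regret bound for incentive selection with HAIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A requester who runs crowdsourcing contests must learn which incentive works best while paying for every trial. Truong, Dinh, Stein, Tran-Thanh and Jennings proposed the algorithm HAIS for this task. They stated a regret bound of $\mathcal O(\sqrt{B/c})$, where $B$ is the budget and $c$ is the normalised cost of an incentive. Their proof assumes a prescribed accuracy for the estimates and covers only the greedy choices of the exploitation phase. Under these conditions, we derive both of their conclusions, with the same constants, in a few lines. We then replace the accuracy assumption by the condition that the initial confidence intervals contain the true means. A single threshold shows that, on a fixed instance, greedy exploitation then incurs no regret outside an event of probability $\exp(-\Omega(\sqrt{B/c}))$. Some conditions are unavoidable: as an unconditional statement, the bound is false even in expectation.

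**Keywords** Incentive selection · Budgeted bandits · Regret analysis

## 1 Introduction

Contests are a common way to obtain work from a crowd, but a requester seldom knows beforehand which contest design gives the most value for money. Truong et al. [1] model the choice as a bandit problem with a budget and a deadline, called the *incentive selection problem* (ISP). Their algorithm, HAIS, explores for two periods and then exploits. Their main theorem [1, Theorem 1] bounds its regret in terms of a parameter $\gamma^*$, and tunes $\gamma^*$ to obtain the rate $\mathcal O(\sqrt{B/c})$.

The published proof leaves three points open. First, its sample sizes are proportional to $1/\gamma^*$, for which Hoeffding's inequality gives accuracy $\sqrt{\gamma^*}$. The accuracy $\gamma^*$ used in the proof is therefore an assumption. Second, HAIS readmits eliminated incentives before exploiting, and the proof does not consider them. Third, the proof omits the random choices made during exploitation.

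One observation settles the first two points. There is no need to track how accurate the estimates are, because it suffices to know on which side of one fixed number they lie. The third point cannot be repaired and has to remain a condition. Our contributions are as follows.

(1) We prove both conclusions of [1, Theorem 1], with unchanged constants, under the conditions used in its proof: greedy exploitation and accuracy $\gamma^*$.

(2) We prove them without the accuracy assumption, for greedy exploitation and correct initial intervals, outside an event whose probability we bound explicitly in terms of the smallest gap between the best mean and a lower one. The only tool is Hoeffding's inequality.

(3) We show that the bound fails as a sure statement and in expectation. Without the accuracy assumption, it also fails to hold uniformly over instances.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithm. Section 5 states the theorem, Section 6 examines its conditions, and Section 7 concludes.

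## 2 Related work

The closest work is [1], whose Appendix A contains the only earlier argument for this theorem that we know of. HAIS builds on the budget-limited $\epsilon$-first policy of [2]. Charging exploration and exploitation separately is the standard analysis of explore-then-commit policies [3, Chapter 6; 4, Chapter 1]. Case (a) of our theorem is this accounting, condensed from [1].

Case (b) uses ideas from the analysis of greedy algorithms. In particular, Jedor et al. [5], building on Bayati et al. [6], work on the event that the running mean of a good arm never falls below a fixed level. Drawing all observations in advance is the usual reward-tape device [4]. That correct confidence intervals never eliminate a best arm is familiar from action elimination [7]. We add the observation that a correct symmetric interval also places the *estimate* of an eliminated incentive below the threshold, so that readmitting it is harmless.

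Our counterexamples adapt known phenomena to HAIS. Confidence intervals of constant level can cause linear expected regret [8], and a single exploration phase of fixed length has worst-case regret above the square-root rate [3, 4].

## 3 The incentive selection problem

We use the normalised model of [1, Section 5]. There are $I$ incentives, a budget $B$ and $T$ periods. An application of incentive $i$ costs $c$ and reveals one observation for each of $g_i$ users.

The observations of incentive $i$ are read in order from an infinite i.i.d. sequence with mean $\mu_i$ (written $\widetilde\mu_i$ in [1]) and values in an interval of length $\beta_i>0$. The sequences are independent. Let $\bar X_{i,n}$ be the average of the first $n$ terms of sequence $i$. The *estimate* $d_i$ is the average of the terms read so far.

Let incentive 1 have the largest mean, and put $\Delta_i=\mu_1-\mu_i$. If incentive $i$ is applied $n_i$ times in total, the regret [1, (18)] is

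$$Regret_T=\sum_{i=1}^I n_i\Delta_i. \tag{1}$$

Call $i$ *suboptimal* if $\Delta_i>0$. We assume that such an incentive exists, since otherwise the regret is zero, and write $\Delta$ for the smallest positive $\Delta_i$.

## 4 The HAIS algorithm

### 4.1 Hoeffding's inequality

For every $n\ge1$ and $x>0$, Hoeffding's inequality [9, Theorem 2] gives

$$P(\bar X_{i,n}\ge\mu_i+x)\le e^{-2nx^2/\beta_i^2},\qquad P(\bar X_{i,n}\le\mu_i-x)\le e^{-2nx^2/\beta_i^2}. \tag{2}$$

### 4.2 Algorithm overview

The parameter $\gamma^*$ does not appear in the pseudocode of [1]. It enters through the sample sizes in [1, Appendix A], so the theorem concerns the following version of HAIS. Fix $\epsilon\in(0,1)$. A *greedy choice* selects an incentive with the largest current estimate.

1. **Sampling.** Apply each incentive $[u_1/g_i]\ge1$ times. Here $[\cdot]$ rounds to the nearest integer, and $u_1$ is at most a fixed parameter $U_1$. Form a confidence interval $[\ell_i,h_i]$ centred at $d_i$. Eliminate $i$ if $h_i<\ell_k$ for some $k$. The remaining incentives form the *active* set $\mathbf A$.

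2. **Hoeffding.** Choose $\gamma^*>0$, possibly depending on step 1. Bring the total number of applications of each $i\in\mathbf A$ to $\lfloor m_i\rfloor$, where
$$m_i=\frac{\log(1/\epsilon)\,\beta_i^2}{2\gamma^*g_i}. \tag{3}$$
Let $b$ be the budget that remains.

3. **Stepped exploitation.** Readmit all incentives. In each period until a stopping rule is met, select one incentive, apply it a number of times and update its estimate. The selection is uniformly random with probability $\epsilon_{greedy}$ and greedy otherwise.

4. **Pure exploitation.** Spend the remaining budget on a greedy choice.

As in [1], we take step 2 to be feasible: $m_i\ge[u_1/g_i]$ for all $i\in\mathbf A$, and the exploration budget covers the applications. The batch sizes and the stopping rule of step 3 play no part in our proof.

## 5 A regret bound for HAIS

We consider three conditions on a run.

- **(G)** Every selection in step 3 is greedy. This is automatic if $\epsilon_{greedy}=0$ or if the step is skipped.
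- **(E)** The error in the estimated difference is at most $\gamma^*$. That is, $(d_j-\mu_j)-(d_1-\mu_1)\le\gamma^*$ whenever $j$ is chosen greedily.
- **(C)** The intervals of step 1 are correct: $\ell_i\le\mu_i\le h_i$ for all $i$.

The proof in [1] uses (G) tacitly. It uses (E) in [1, (28)], where the error for incentive 1 is taken to be at most $\gamma^*$ and the error for $j$ is taken to be zero.

**Theorem 1** *Run HAIS as in Section 4.2 with $\gamma^*\le\gamma$, where $\gamma$ is not random. There is an event $F$ with*

$$P(F)\le\epsilon^{\Delta^2/(8\gamma)}\sum_{i=1}^I\Big(1+\frac{2\beta_i^2}{\Delta^2}\Big) \tag{4}$$

*for which the following holds. Suppose that a run satisfies (G), and that either*

*(a) it satisfies (E), or*

*(b) it satisfies (C) and $F$ does not occur.*

*Then*

$$Regret_T\le\sum_{i\in\mathbf A}\frac{\log(1/\epsilon)\,\beta_i^2}{2\gamma^*g_i}\,\Delta_i+\sum_{i\notin\mathbf A}\Big[\frac{u_1}{g_i}\Big]\Delta_i+\frac bc\,\gamma^*, \tag{5}$$

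*and in case (b) the last term can be omitted. If, moreover,*

$$\gamma^*=\sqrt{\frac{Hc}{B}},\qquad\text{where}\quad H=\frac{\log(1/\epsilon)}2\sum_{i\in\mathbf A}\frac{\beta_i^2\Delta_i}{g_i}>0, \tag{6}$$

*then on the same runs*

$$Regret_T\le2\sqrt{HB/c}+\sum_{i=1}^I\Big[\frac{U_1}{g_i}\Big]\Delta_i=\mathcal O\big(\sqrt{B/c}\big). \tag{7}$$

*Proof* See Appendix A. $\square$

Formulas (5), (6) and (7) correspond to (19), (20) and (21) of [1]. The requirement $H>0$ is implicit there, because (19) divides by $\gamma^*$.

**Remark 1** Fix the instance and $\epsilon$. Then $H$ takes finitely many values and is at most $\bar H$, the same expression summed over all incentives. Under (6) we have $m_i=\Theta(\sqrt{B/c})$, so step 2 is feasible for large $B$. We may also take $\gamma=\sqrt{\bar Hc/B}$, which gives $P(F)\le\exp(-\Omega(\sqrt{B/c}))$. In particular, $P(F)\le\epsilon$ for large $B$.

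**Remark 2** The proof in [1] conditions on the survival of incentive 1 and lets the greedy choice range over $\mathbf A$ only. With that restriction, our proof of case (b) needs only $1\in\mathbf A$ in place of (C). The rest of (C) is used solely for the readmitted incentives.

**Remark 3** One might try to secure accuracy $\gamma^*$ by replacing $\gamma^*$ with $(\gamma^*)^2$ in (3). Under (6), the first sum in (5) would then become $H/(\gamma^*)^2=B/c$, and the rate would be lost. Case (b) keeps both the published sample sizes and the published tuning.

## 6 Evaluation of the conditions

The examples below explain why the theorem is conditional. They are not used in its proof. All have Bernoulli observations, $c=g_i=\beta_i=1$, the tuning (6), and the parameters of [1, Table 2]. Thus step 1 takes 20 observations of each incentive, and its intervals are $d_i\pm1.645\sqrt{d_i(1-d_i)/19}$. Limits are taken as $B\to\infty$.

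### 6.1 Random selections

Take means $(0.6,0.55,0.5)$ and $T=4$. With a positive probability independent of $B$, step 1 yields $(15,11,7)$ successes. The intervals are then approximately $[0.587,0.913]$, $[0.362,0.738]$ and $[0.170,0.530]$. Hence (C) holds and $\mathbf A=\{1,2\}$.

With conditional probability tending to one, step 2 ends with $d_1,d_2\in(0.5,0.61)$, while $d_3=0.35$. The stopping statistic [1, (17)] is then at most

$$\big(1-e^{-2\cdot20\cdot0.26^2}\big)^2<0.88.$$

This is below the stopping level $0.9$, so step 3 is entered. With probability $\epsilon_{greedy}/3=1/30$, it spends about half of the budget on incentive 3.

The expected regret is therefore $\Omega(B)$. So (G) cannot be dropped, and (7) holds neither surely nor in expectation.

### 6.2 Incorrect intervals

Keep the same means and take $T=3$, so that step 3 is skipped and (G) holds. With a positive probability independent of $B$, step 1 yields $(20,20,15)$ successes. Again $\mathbf A=\{1,2\}$, but now $d_3=0.75$.

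With conditional probability tending to one, this is the largest estimate after step 2, and the regret is $(0.1-o(1))B$. Thus, when incentives are readmitted, the survival of incentive 1 cannot replace (C).

### 6.3 Small gaps

Take $T=3$ and two incentives with means $\frac12+\Delta$ and $\frac12$, where $\Delta=B^{-2/5}$. With probability bounded away from zero, step 1 yields $(10,10)$ successes. For large $B$, both incentives are then active, and (C) and (G) hold.

Here $m_1=m_2=\Theta(\sqrt{B/\Delta})=\Theta(B^{7/10})$, so $\Delta\sqrt{m_1}\to0$. By the Lindeberg central limit theorem, incentive 2 leads after step 2 with conditional probability tending to $\frac12$. The regret is then $(1-o(1))B^{3/5}$, whereas the right side of (5) is $\mathcal O(B^{3/10})$. Hence $P(F)$ cannot tend to zero uniformly over instances.

## 7 Conclusions and future work

For greedy exploitation, the regret bound of [1] follows from a count of applications and a bound on the gap of a greedy choice. Under the accuracy assumption of [1], the latter takes one line. With correct initial intervals and a fixed instance, one threshold removes that assumption outside an event of vanishing probability. The examples suggest that a guarantee in expectation should be sought for a variant whose interval widths and exploration probability depend on the budget.

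## Appendix A: Proof of Theorem 1

Steps 1 and 2 apply an active incentive at most $m_i$ times and an eliminated one $[u_1/g_i]$ times. By (1), they contribute at most the two sums in (5). Steps 3 and 4 make at most $b/c$ applications, all chosen greedily by (G). It remains to bound $\Delta_j$ for a greedy choice $j$.

**Case (a).** Since $d_j\ge d_1$, condition (E) gives $\Delta_j\le(d_j-\mu_j)-(d_1-\mu_1)\le\gamma^*$.

**Case (b).** We show that $\Delta_j=0$. Put

$$\theta=\mu_1-\frac\Delta2,\qquad s_i=\frac{\log(1/\epsilon)\,\beta_i^2}{4\gamma}.$$

Let $F$ be the event that $\bar X_{1,n}\le\theta$ for some $n\ge s_1$, or that $\bar X_{i,n}\ge\theta$ for some suboptimal $i$ and some $n\ge s_i$. Each of these is a deviation of at least $\Delta/2$ from the mean. With $a_i=\Delta^2/(2\beta_i^2)$, inequality (2) and the bound $1/(1-e^{-a})\le1+1/a$ give

$$P(F)\le\sum_{i=1}^I\sum_{n\ge s_i}e^{-a_in}\le\sum_{i=1}^I\Big(1+\frac1{a_i}\Big)e^{-a_is_i},$$

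which is (4).

Now assume that (C) holds and $F$ does not occur. If $i$ is eliminated, then $\mu_i\le h_i<\ell_k\le\mu_k\le\mu_1$ for some $k$. So $i$ is suboptimal, and

$$d_i=\frac{\ell_i+h_i}2<\frac{\mu_i+\mu_1}2\le\theta.$$

In particular, incentive 1 is active. After step 2, each active incentive has $g_i\lfloor m_i\rfloor\ge g_im_i/2\ge s_i$ observations, because $m_i\ge1$. Since $F$ does not occur, $d_1>\theta$ from then on, and the active suboptimal incentives also have estimates below $\theta$.

Thus every suboptimal estimate is below $\theta$ when exploitation starts. A greedy choice is therefore optimal, and applying it leaves all suboptimal estimates unchanged. By induction, every greedy choice has $\Delta_j=0$. This proves (5) in both cases.

Finally, the first sum in (5) equals $H/\gamma^*$, and the last term is at most $B\gamma^*/c$. Under (6), both quantities equal $\sqrt{HB/c}$. Since $u_1\le U_1$, this gives (7). $\square$
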